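\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\hSigma}{\widehat{\bm{\Sigma}}}
\newcommand{\tf}{\widetilde{\bm{f}}}
\newcommand{\cJ}{\mathcal{J}}
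\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dopt}{\delta_{\mathsf{opt}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\mufid}{\widehat{\mu}^{\mathsf{FIDDLE}}}

\title{\bf A Short Proof of Efficiency for\\ Factor Informed Double Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FIDDLE estimator of Fan, Jana, Kulkarni and Yin estimates an average treatment effect by fitting three factor-augmented sparse neural networks and combining them, on the same sample, through augmented inverse propensity weighting. We give a short proof of their main theorem, that the estimator is asymptotically normal with the efficient variance. Holding the covariates fixed, we prove one inequality by a Chernoff bound and a union bound. Its right-hand side is controlled by the criterion that the networks minimize, so it gives both their rate of convergence and a bound on the cost of reusing the sample. The proof needs no chaining, no localization, and no comparison of empirical with population norms. Apart from textbook facts, it uses only the deterministic approximation theorem that the original proof also quotes. One hypothesis needs correction: the theorem is false with the optimization tolerance originally printed. We show that the exact requirement on this tolerance is $o(1/(\sqrt n\log n))$.
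\end{abstract}

\section{Introduction}

The average treatment effect (ATE) of a binary treatment $T$ is $\mu=\EE[y(1)-y(0)]$, where $y(0),y(1)$ are the potential outcomes. In an observational study with covariates $\bx\in\RR^p$, it is commonly estimated by augmented inverse propensity weighting (AIPW), which requires estimates of two response functions and of the propensity score \citep{rrz}. These are hard to obtain when the covariates are numerous and strongly correlated. One remedy is the factor model
\begin{equation}\label{eq:factor}
\bx=\bB\bff+\bu,\qquad \bB\in\RR^{p\times r},
\end{equation}
together with the assumption that each unknown function depends only on the latent factor $\bff$ and on a few coordinates of the idiosyncratic part $\bu$. The factor augmented sparse throughput (FAST) networks of \citet{fg} are designed for such functions.

\citet{fjky} insert three FAST networks into the AIPW formula and call the result FIDDLE. Their main result, Theorem 3 of that paper, says that FIDDLE is asymptotically normal and semiparametrically efficient, although the networks are trained and evaluated on the same observations. Their proof has two separate stochastic parts. An oracle inequality places each network in a small ball of the population $L_2$ norm, and a bracketing maximal inequality then controls the AIPW remainder over these balls. However, the estimator sees the networks only at the $n$ sample points. This suggests a question:

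\medskip
\emph{Can efficiency be proved with the covariates held fixed, by the same elementary bound that gives the rate of the networks?}
\medskip

\noindent We show that it can.

\subsection{Our contributions}

\subsubsection*{One inequality for both stages}
Let $m_\theta$ be a FAST network of width $N$ with $s(\theta)$ non-negligible selection weights, and let $m^*$ be its target. Every noise term in the problem is an average of conditionally centered variables that vanish where $m_\theta=m^*$. We bound each such average, simultaneously for all $\theta$, by
\[
D(\theta)=c\,\|m_\theta-m^*\|_n^2+C\,\frac{(N^2+s(\theta))\log n}{n},
\]
where $\|\cdot\|_n$ is the empirical norm. Applied to the noise in the least squares criterion, the bound shows that $D$ is of smaller order than $1/(\sqrt n\log n)$ at the fitted network. Applied to the noise in the AIPW formula, it shows that the remainder is at most of order $D\log n$. The theorem follows.

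\subsubsection*{The exact optimization tolerance}
The original statement allows an optimization error $\dopt<(n/\log n)^{-\gamma^*/(2\gamma^*+1)}$, where $\gamma^*>1/2$ measures smoothness. This bound exceeds $n^{-1/2}$, and with it the statement is false. The exponent appears to have lost a factor of two, since the original proof needs $\dopt\lesssim(n/\log n)^{-1/2-c}$ for some $c>0$. We prove the theorem under the weaker condition $\dopt=o(1/(\sqrt n\log n))$, and we show by an example that no larger tolerance is possible.

\begin{remark}[Comparison with the original proof]
The argument of \citet{fjky} uses a bracketing maximal inequality, an entropy integral computed in two regimes, and an eight-step oracle inequality under the covariate law of each treatment arm. It also imports Lemmas 5, 8, 9 and 10 of \citet{fg}, and parts of the proofs of Proposition 1 and Theorem 2 there. We use none of these. In addition, the original entropy calculation takes the selection matrix to have bounded entries, and the original remainder bound takes the noise to be bounded. The theorem imposes neither restriction, and our proof needs neither.
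\end{remark}

\subsection{Related works}

Cross-fitting removes the dependence between the fitted functions and the points at which they are evaluated \citep{dml}, but it changes the estimator. Without it, the usual tool is a localized empirical process bound. The closest precedent for our argument is \citet{flm}, who use one localization analysis both for the rates of unpenalized networks and for the same-sample term of AIPW. General results of this type appear in \citet{cnss} and \citet{cc}, and \citet{csa} give an alternative based on stability. The three-term expansion of the remainder that we use is standard; see \citet{farrell}.

Our tools are classical. Paying for a weighted union bound with a penalty is the complexity regularization of \citet{barron}. Letting a quadratic term do the work of localization is the offset method of \citet{lrs}. Counting the outputs of a network one unit at a time goes back at least to \citet{bh}; see also \citet{bmm}. From \citet{fg} we take the form of the comparison network and the device of discarding selection weights below the clipping threshold. Diversified projections are due to \citet{fl}, and the entrywise bound on the projection matrix is an observation of \citet{fjky}. What we add is the reduction of the whole theorem to one fixed-design inequality, a direct treatment of the projection, and the exact tolerance.

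\subsection{Organization of the manuscript}

Section~\ref{sec:prep} fixes notation and Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} gives the assumptions and results. Appendices~\ref{app:comp}--\ref{app:main} contain the complete proof of the theorem, and Appendix~\ref{app:sharp} contains the example.

\section{Preparation}\label{sec:prep}

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write $\EE_n$ for the sample average and $\|h\|_n^2=\EE_n[h^2]$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_0$ the number of nonzero entries. The map $\Tr_M$ truncates each coordinate to $[-M,M]$.

\begin{definition}[ReLU networks]
A network of depth $L$, width $N$ and weight bound $B$ is a real-valued map $\mathcal L_{L+1}\circ\bar\sigma\circ\mathcal L_L\circ\cdots\circ\bar\sigma\circ\mathcal L_1$. Here $\bar\sigma$ takes positive parts coordinatewise, the $\mathcal L_\ell$ are affine with all coefficients in $[-B,B]$, and each of the $L$ hidden layers has $N$ units.
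\end{definition}

When $B\ge1$, the width can be increased by adding zero weights, and the depth by inserting identity layers after a hidden layer. Neither changes the function.

\begin{definition}[Hierarchical compositions; \citealp{kl}]
Write $\beta=k+a$ with $k$ an integer and $0<a\le1$. A function is $(\beta,C)$-smooth if its partial derivatives of order $k$ are $a$-H\"older with constant $C$. Fix $C$ and a bounded set $\cP\subset[1,\infty)\times\mathbb N^+$. The class $\cH(d,l,\cP)$ consists of the functions $g(h_1,\dots,h_t)$ on $\RR^d$ with $g$ being $(\beta,C)$-smooth for some $(\beta,t)\in\cP$. The $h_i$ are coordinates if $l=1$ and members of $\cH(d,l-1,\cP)$ if $l\ge2$. We put $\gamma^*=\inf_{(\beta,t)\in\cP}\beta/t$.
\end{definition}

The following deterministic result is the only fact about neural networks that we quote.

\begin{lemma}[{\citealp[Theorem 4]{fg}}]\label{lem:approx}
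Let $h\in\cH(d,l,\cP)$ and $a>0$. There is a constant $C$ such that, for every integer $k\ge2$, some network $g$ of depth at most $C$, width at most $Ck$ and weight bound $Ck^C$ satisfies $|g-h|\le Ck^{-2\gamma^*}$ on $[-a,a]^d$.
\end{lemma}

\section{Methodology: FIDDLE}\label{sec:method}

We recall the estimator of \citet{fjky}, computed from data $\{(y_i,T_i,\bx_i)\}_{i=1}^n$.

\subsection{The diversified projection matrix}

Let $\hSigma$ be the average of $\bx\bx^\top$ over an independent pretraining sample of size $n'$. Denote its eigenvalues by $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ and its orthonormal eigenvectors by $\widehat\bv_k$. For a working number of factors $\bar r$, put
\[
\bW=\big[\widehat\lambda_1^{1/2}\widehat\bv_1,\dots,\widehat\lambda_{\bar r}^{1/2}\widehat\bv_{\bar r}\big],\qquad \tf=p^{-1}\bW^\top\bx .
\]
One may obtain the pretraining sample by setting aside $o(n)$ observations. This changes the normalization $\sqrt n$ only by a factor tending to one.

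\subsection{Response and propensity estimation}

A FAST network has parameter $\theta=(g,\bTheta)$, where $g$ is a network on $\RR^{\bar r+N}$ of depth $L$, width $N$ and weight bound $B$, and the selection matrix $\bTheta\in\RR^{p\times N}$ is unrestricted. It computes
\[
m_\theta(\bx)=\Tr_M\Big(g\big(\tf,\Tr_M(\bTheta^\top\bx)\big)\Big).
\]
We index the control, treatment and propensity regressions by $j=0,1,2$, with weights and responses
\[
(w_0,Y_0)=(1-T,\,y),\qquad (w_1,Y_1)=(T,\,y),\qquad (w_2,Y_2)=(1,\,T).
\]
Regression $j$ uses $n_j=n\EE_n[w_j]$ observations, and its criterion is
\[
\widehat R_j(\theta)=\frac n{n_j}\,\EE_n\big[w_j(Y_j-m_\theta)^2\big]+\lambda_j\sum_{k,k'}\min\Big\{\frac{|\Theta_{kk'}|}{\tau_j},1\Big\}.
\]
For constants $c_\lambda,c_\tau>0$, the tuning parameters are
\begin{equation}\label{eq:tuning}
\begin{gathered}
\lambda_j=c_\lambda\,\frac{\log(n_jp(N+r))+L\log(BN)}{n_j},\\
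\tau_j^{-1}=c_\tau(r+1)(BN)^{L+1}(N+\bar r)\,p\,n_jn .
\end{gathered}
\end{equation}
The fitted parameters are any measurable $\hth_0,\hth_1,\hth_2$ with
\begin{equation}\label{eq:opt}
\widehat R_j(\hth_j)\le\inf_\theta\widehat R_j(\theta)+\dopt .
\end{equation}

\subsection{ATE estimation}

Let $\clip(v)$ be the point of $[1/\log n,\,1-1/\log n]$ nearest to $v$. Put $\hmu_t=m_{\hth_t}$ for $t=0,1$, and $\widehat\pi=\clip(m_{\hth_2})$. The estimator is
\[
\mufid=\EE_n\Big[\hmu_1+\frac{T(y-\hmu_1)}{\widehat\pi}\Big]-\EE_n\Big[\hmu_0+\frac{(1-T)(y-\hmu_0)}{1-\widehat\pi}\Big].
\]

\section{Theory}\label{sec:theory}

\subsection{Model}

The observations are independent copies of $(y,T,\bx)$, where $y=y(T)$ and $\bx$ follows \eqref{eq:factor}. \citet{fjky} identify functions of $\bx$ with functions of $(\bff,\bu)$. To cover both readings, let $\bz$ stand throughout either for $\bx$ or for $(\bff,\bu)$, and define
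\[
\mu_t^*=\EE[y(t)\mid\bz],\qquad \varepsilon(t)=y(t)-\mu_t^*,\qquad \pi^*=\PP[T=1\mid\bz].
\]
The targets $(m_0^*,m_1^*,m_2^*)=(\mu_0^*,\mu_1^*,\pi^*)$ are assumed to have the form $m_j^*=m_j^*(\bff,\bu_{\cJ_j})$ for some sets $\cJ_j\subset\{1,\dots,p\}$. The efficient influence function is
\[
\phi=\mu_1^*-\mu_0^*-\mu+\frac{T\varepsilon(1)}{\pi^*}-\frac{(1-T)\varepsilon(0)}{1-\pi^*}.
\]
Under Assumption~\ref{as:treat} below, it has mean zero and variance
\[
\sigma^2=\EE\Big[(\mu_1^*-\mu_0^*-\mu)^2+\frac{\mathrm{Var}[y(1)\mid\bz]}{\pi^*}+\frac{\mathrm{Var}[y(0)\mid\bz]}{1-\pi^*}\Big],
\]
which is the efficiency bound of \citet[Theorem 1]{hahn}. As in the original statement, we treat $\sigma^2$ as a fixed number; it is enough that it converges.

\subsection{Assumptions}

\begin{assumption}[Treatment and noise]\label{as:treat}
Given $\bz$, the treatment $T$ is independent of $(y(0),y(1))$. For a constant $\alpha_*>0$ we have $\alpha_*\le\pi^*\le1-\alpha_*$. Also $\PP[|\varepsilon(t)|\ge v\mid\bz]\le2e^{-cv^2}$ for $v>0$ and $t=0,1$.
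\end{assumption}

\begin{assumption}[Target functions]\label{as:target}
The numbers $r$, $l$, $|\cJ_j|$ and $M\ge1$ are constants. Each $m_j^*$ is $C$-Lipschitz, satisfies $|m_j^*|\le M$, and belongs to $\cH(r+|\cJ_j|,l,\cP)$, where $\gamma^*>1/2$.
\end{assumption}

\begin{assumption}[Boundedness and weak dependence]\label{as:weak}
The entries of $\bB$, $\bff$ and $\bu$ are bounded by $C$ in absolute value, so $\bx\in[-K,K]^p$ for a constant $K\ge1$. Moreover, $\sum_{k,k'}|\EE[u_ku_{k'}]|\le Cp$ and $\|\bB\,\EE[\bff\bu^\top]\|_F\le C\sqrt p$.
\end{assumption}

\begin{assumption}[Pervasiveness]\label{as:perv}
If $r\ge1$, the eigenvalues of $\bG=\bB^\top\bB/p$ and the nonzero eigenvalues of $\bS=\EE[\bff\bff^\top]$ lie in $[c,C]$.
\end{assumption}

\begin{assumption}[Hyperparameters]\label{as:hyper}
We have $n'\to\infty$, $r\le\bar r\le C$, and
\[
N\asymp(n/\log n)^{1/(4\gamma^*+2)},\qquad C_0\le L\le C,\qquad n^{C_0}\le B\le n^C,
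\]
where the constant $C_0\ge1$ is large enough to accommodate the networks of Lemma~\ref{lem:approx}.
\end{assumption}

\begin{remark}[Discussion of the assumptions]
These are Assumptions 1--9 of \citet{fjky}, regrouped. The clause on $\bS$ makes a convention explicit: their analysis of $\bW$ compares $\hSigma$ with $\bB\bB^\top$, which presupposes that $\bS$ is the identity. The clause also holds automatically whenever the law of $\bff$ does not change with $n$.
\end{remark}

\subsection{Main results}

From now on, Assumptions~\ref{as:treat}--\ref{as:hyper} are in force, and
\begin{equation}\label{eq:p}
p\le n^{100},\qquad\text{and either}\quad r=0\quad\text{or}\quad p/(\sqrt n\log n)\to\infty .
\end{equation}
We write $\delta_n=N^2\log n/n$, so that $\delta_n\asymp N^{-4\gamma^*}\asymp(n/\log n)^{-2\gamma^*/(2\gamma^*+1)}$. The first result says that the projection retains enough information to approximate each target.

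\begin{proposition}[A comparison network]\label{prop:comp}
For each $j$ there is $\theta_j^\circ=(g_j^\circ,\bTheta_j^\circ)$, depending on the data only through $\bW$, such that $\|\bTheta_j^\circ\|_0=|\cJ_j|$ and
\[
\|m_{\theta_j^\circ}-m_j^*\|_n^2=O_\PP\big(\delta_n+r/p\big).
\]
\end{proposition}

Next comes the inequality on which the proof rests. Put $\tau^{-1}=c_\tau np(BN)^{L+1}$, and let $s(\theta)$ be the number of entries of $\bTheta$ with absolute value above $\tau$.

\begin{proposition}[A uniform offset inequality]\label{prop:offset}
There is a constant $C_*$, not depending on $c_\lambda$, with the following property. Fix $j$ and put $\zeta=6(M+|y|)/\alpha_*$. Suppose that $F(v)=F_n(v;\bz,T,y)$ satisfies, for $v,v'\in[-M,M]$,
\begin{equation}\label{eq:F}
\EE[F(v)\mid\bz]=0,\qquad |F(v)|\le\zeta|v-m_j^*|,\qquad |F(v)-F(v')|\le\zeta|v-v'|\log n .
\end{equation}
Then, with probability tending to one, every $\theta$ satisfies
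\[
\big|\EE_n[F(m_\theta(\bx))]\big|\le D_j(\theta):=\frac{\alpha_*}2\|m_\theta-m_j^*\|_n^2+C_*\frac{(N^2+s(\theta))\log n}n .
\]
\end{proposition}

These two propositions give the main theorem.

\begin{theorem}[Asymptotic normality of FIDDLE]\label{thm:main}
Suppose that Assumptions~\ref{as:treat}--\ref{as:hyper} and \eqref{eq:p} hold, and that the constant $c_\lambda$ in \eqref{eq:tuning} is large enough. Put $\rho_n=\delta_n+r/p+\dopt$. Then, for any fits satisfying \eqref{eq:opt},
\begin{equation}\label{eq:linear}
\mufid-\mu=\EE_n[\phi]+O_\PP(\rho_n\log n).
\end{equation}
In particular, if $\dopt=o(1/(\sqrt n\log n))$, then
\[
\sqrt n\,\big(\mufid-\mu\big)\xrightarrow{d}\mathcal N(0,\sigma^2),
\]
so FIDDLE attains the semiparametric efficiency bound.
\end{theorem}

The condition on $\dopt$ cannot be relaxed, even with one covariate and constant targets.

\begin{proposition}[Sharpness of the tolerance]\label{prop:sharp}
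Let $r=0$ and $p=1$. Let $x\sim\mathrm{Unif}[-1,1]$, $T\sim\mathrm{Bernoulli}(1/2)$ and $y(0),y(1)\sim\mathcal N(0,1)$ be independent, so that $\mu=0$ and $\sigma^2=4$. Tune the networks as in Theorem~\ref{thm:main}, and let $\dopt=\kappa/(\sqrt n\log n)$ for a constant $\kappa>0$. Then there are fits satisfying \eqref{eq:opt} for which $\sqrt n\,\mufid\xrightarrow{d}\mathcal N(-3\kappa/160,\,4)$.
\end{proposition}

\begin{remark}[Discussion of the results]
Condition \eqref{eq:p} contains both cases of \citet[Theorem 3]{fjky}, namely $(n/\log n)^{1/2+c}<p<n^{100}$, and $r=0$ with any $p\le n^{100}$. For large $n$, the fits in Proposition~\ref{prop:sharp} meet the tolerance printed there, which is why that hypothesis must be changed. Our proof also covers their low-dimensional variant, in which $r=0$, $p$ is bounded, $\tf=\bx$ and $\bTheta=0$. The only difference is that the comparison network reads $\bx_{\cJ_j}$ from $\tf$. We do not reprove their oracle inequality in the population norm, which is no longer needed, or the extension to unequal smoothness mentioned in a remark after their theorem.
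\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

Since $\bW\bW^\top\preceq\hSigma$ and the diagonal entries of $\hSigma$ are at most $K^2$, the entries of $\bW$ lie in $[-K,K]$. Hence those of $\tf$ lie in $[-K^2,K^2]$.

\paragraph{Step 1: Recovering the factor.}
Let $r\ge1$ and $\bDelta=\hSigma-\bB\bS\bB^\top$. Each entry of $\bDelta$ has variance at most $K^4/n'$. By Assumption~\ref{as:weak}, the mean
\[
\EE\bDelta=\bB\,\EE[\bff\bu^\top]+\EE[\bu\bff^\top]\bB^\top+\EE[\bu\bu^\top]
\]
has Frobenius norm $O(\sqrt p)$. Thus $\EE\|\bDelta\|_F^2\le C(p^2/n'+p)=o(p^2)$. As $\bB\bS\bB^\top$ has rank at most $\bar r$, Weyl's inequality gives $\|\hSigma-\bW\bW^\top\|=\widehat\lambda_{\bar r+1}\le\|\bDelta\|$. Therefore $\bH=\bW^\top\bB/p$ satisfies
\[
\|\bH^\top\bH-\bG\bS\bG\|\le p^{-2}\|\bB\|^2\,\|\bW\bW^\top-\bB\bS\bB^\top\|\le C\|\bDelta\|/p=o_\PP(1).
\]
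For a unit vector $\bv$ in the range of $\bS$ we have $\bS\succeq c\,\bv\bv^\top$, and so $\bv^\top\bG\bS\bG\bv\ge c(\bv^\top\bG\bv)^2\ge c^3$. Hence, on an event determined by $\bW$ whose probability tends to one, $\bH$ has a left inverse $\bA$ on the range of $\bS$ with $\|\bA\|\le C$. It suffices to work on this event. The factor $\bff$ lies in that range almost surely, so $\be=\bA\tf-\bff$ equals $\bA\bW^\top\bu/p$, and
\begin{equation}\label{eq:e}
\EE\big[\|\be\|^2\mid\bW\big]\le\frac{\|\bA\|^2\,\bar rK^2}{p^2}\sum_{k,k'}|\EE[u_ku_{k'}]|\le\frac Cp .
\end{equation}
When $r=0$, the vectors $\bff$, $\bA\tf$ and $\be$ are empty and this step is not needed.

\paragraph{Step 2: Building the network.}
Write $\cJ=\cJ_j$, and let $\bB_\cJ$ consist of the corresponding rows of $\bB$. Choose $\bTheta_j^\circ$ with $|\cJ|$ nonzero entries, each equal to $1/K$, so that $\Tr_M(\bTheta_j^{\circ\top}\bx)=(\bx_\cJ/K,\bm 0)$. The vector
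\[
\big(\bA\tf,\ \bx_\cJ-\bB_\cJ\bA\tf\big)=(\bff,\bu_\cJ)+(\be,-\bB_\cJ\be)
\]
is a linear function of $(\tf,\bx_\cJ/K)$ with bounded coefficients, so it lies in a fixed cube. Apply Lemma~\ref{lem:approx} to $m_j^*$ on this cube with $k=\lfloor N/C\rfloor$, and absorb the linear function into the first layer. By Assumption~\ref{as:hyper}, padding the result gives an admissible network $g_j^\circ$. Since $m_j^*$ is Lipschitz and truncation at $M$ cannot increase the error,
\[
|m_{\theta_j^\circ}(\bx)-m_j^*(\bff,\bu_\cJ)|\le CN^{-2\gamma^*}+C\|\be\| .
\]
Square, average over the sample, and use \eqref{eq:e} and Markov's inequality given $\bW$. \qed

\section{Proof of Proposition~\ref{prop:offset}}\label{app:offset}

We first count the networks as seen on the sample. We round the outputs of the units and leave the weights alone, so no bound on $\bTheta$ is required.

\begin{lemma}\label{lem:count}
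There are a constant $C_1$ and sets $V_s\subset[-M,M]^n$, $s\ge0$, determined by $\bW,\bx_1,\dots,\bx_n$, such that $|V_s|\le n^{C_1(N^2+s)}$ and every $\theta$ has some $\bv\in V_{s(\theta)}$ with $\max_i|m_\theta(\bx_i)-v_i|\le C_1/n$.
\end{lemma}

\begin{proof}
Regard the $N$ coordinates of $\Tr_M(\bTheta^\top\bx)$ as an initial layer of units, and the truncated output as the last unit. Set to zero the entries of $\bTheta$ of absolute value at most $\tau$. Then make every unit round its output toward zero to a multiple of $\epsilon=n^{-1}(BN)^{-L-1}$. Let $V_s$ be the set of output vectors on the sample obtained in this way from all $\theta$ with $s(\theta)=s$.

The error in each unit of the initial layer is at most $Kp\tau+\epsilon\le C\epsilon$. Each of the $L+1$ later layers multiplies the largest error by at most $BN$ and adds at most $\epsilon$. The final error is therefore at most $C/n$.

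For the count, recall that $k$ affine functions on $\RR^d$ produce at most $(2k+1)^d$ sign patterns in $\{-,0,+\}^k$. Indeed, a new hyperplane splits only the cells that it meets, each into at most three parts. The maximal number of patterns thus obeys $a(k,d)\le a(k-1,d)+2a(k-1,d-1)$ with $a(0,d)=a(k,0)=1$, and the bound follows by induction.

Fix the positions of the $s$ surviving entries, in one of at most $(pN)^s\le n^{Cs}$ ways, and go through the units layer by layer. The inputs of $g$ and its depth are bounded, and $B,N,1/\epsilon\le n^C$. Hence each rounded unit is a monotone step function of its pre-activation, with at most $n^C$ jump points in the attainable range. Suppose the outputs of the earlier layers on the sample are fixed. Then the $n$ pre-activations of a unit are linear in its $d$ parameters, and their positions relative to the jump points determine its $n$ outputs. So the unit has at most $(2n^{C+1}+1)^d$ possible output vectors. Multiplying over the units, whose values of $d$ sum to $s+O(N^2)$, proves the lemma.
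\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:offset}]
The noise is sub-Gaussian, so $\EE[\zeta^2e^{2M\zeta}\mid\bz]\le C_2$ for a constant $C_2\ge1$. Put $\eta=\alpha_*/(2C_2)\le1$. From $e^a\le1+a+a^2e^{|a|}$ and the first two conditions in \eqref{eq:F},
\[
\EE\big[e^{\pm\eta F(v)}\mid\bz\big]\le1+C_2\eta^2(v-m_j^*)^2\le\exp\Big\{\eta\,\frac{\alpha_*}2(v-m_j^*)^2\Big\}.
\]
Condition on $\bW,\bz_1,\dots,\bz_n$. The sets $V_s$ are then fixed, and the copies $F_1,\dots,F_n$ of $F$ are independent. By Markov's inequality, a given $\bv\in V_s$ violates
\begin{equation}\label{eq:finite}
\Big|\sum_{i=1}^nF_i(v_i)\Big|\le\frac{\alpha_*}2\sum_{i=1}^n\big(v_i-m_j^*(\bz_i)\big)^2+\frac{C_1+1}\eta(N^2+s)\log n
\end{equation}
with probability at most $2n^{-(C_1+1)(N^2+s)}$. Hence \eqref{eq:finite} holds for all $s$ and all $\bv\in V_s$, except with probability at most $2\sum_{s\ge0}n^{-N^2-s}\le4/n$.

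Given $\theta$, take $\bv$ from Lemma~\ref{lem:count} and replace each $v_i$ in \eqref{eq:finite} by $m_\theta(\bx_i)$. The sum of squares changes by at most $4MC_1$. By the third condition in \eqref{eq:F}, the left-hand side changes by at most $C_1\EE_n[\zeta]\log n$. Since $\EE\zeta$ is bounded and $N\to\infty$, we have $\EE_n[\zeta]\le N^2$ with probability tending to one. Both changes are then at most $CN^2\log n$, and dividing by $n$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $q_j=\EE[w_j\mid\bz]$, so that $(q_0,q_1,q_2)=(1-\pi^*,\pi^*,1)$. Assumption~\ref{as:treat} gives
\[
\alpha_*\le q_j\le1,\qquad \EE[w_j(Y_j-m_j^*)\mid\bz]=0 .
\]
Take $c_\lambda\ge2C_*$. Both arms are nonempty with probability at least $1-2(1-\alpha_*)^n$, and in that case \eqref{eq:tuning} gives $\tau_j\le\tau$ and $2C_*\log n\le n_j\lambda_j\le C\log n$.

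\paragraph{Step 1: The fit makes $D_j$ small.}
Subtract a term free of $\theta$ from the rescaled criterion and expand the square:
\begin{align*}
Q_j(\theta)&:=\frac{n_j}n\widehat R_j(\theta)-\EE_n\big[w_j(Y_j-m_j^*)^2\big]\\
&=\EE_n\big[q_j(m_\theta-m_j^*)^2\big]+\frac{n_j\lambda_j}n\sum_{k,k'}\min\Big\{\frac{|\Theta_{kk'}|}{\tau_j},1\Big\}+\EE_n[F(m_\theta)],
\end{align*}
where
\[
F(v)=(w_j-q_j)(v-m_j^*)^2-2w_j(Y_j-m_j^*)(v-m_j^*).
\]
The sum over $k,k'$ lies between $s(\theta)$ and $\|\bTheta\|_0$, so the first two terms of the expansion add up to at least $2D_j(\theta)-2C_*\delta_n$. The function $F$ is conditionally centered, vanishes at $m_j^*$, and is $\zeta$-Lipschitz on $[-M,M]$. Proposition~\ref{prop:offset} therefore bounds the third term in absolute value by $D_j(\theta)$. With probability tending to one, we obtain for all $\theta$
\begin{equation}\label{eq:sandwich}
D_j(\theta)-2C_*\delta_n\le Q_j(\theta)\le2\|m_\theta-m_j^*\|_n^2+C\,\frac{(N^2+\|\bTheta\|_0)\log n}n .
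\end{equation}
By \eqref{eq:opt}, $Q_j(\hth_j)\le Q_j(\theta_j^\circ)+\dopt$. Together with \eqref{eq:sandwich} and Proposition~\ref{prop:comp}, this yields
\begin{equation}\label{eq:rate}
\widehat D_j:=D_j(\hth_j)=O_\PP(\rho_n),\qquad j=0,1,2 .
\end{equation}

\paragraph{Step 2: The same quantities bound the remainder.}
Define
\[
h_1(v)=\frac1{\clip(v)}-\frac1{q_1},\qquad h_0(v)=\frac1{1-\clip(v)}-\frac1{q_0}.
\]
The map $\clip$ is $1$-Lipschitz, and it fixes $\pi^*$ once $1/\log n\le\alpha_*$. Thus, for $t=0,1$,
\begin{equation}\label{eq:h}
|h_t(v)|\le\alpha_*^{-1}|v-\pi^*|\log n,\qquad |h_t(v)-h_t(v')|\le|v-v'|\log^2n .
\end{equation}
Put $d_t=\hmu_t-\mu_t^*$ and $\widehat h_t=h_t(m_{\hth_2})$. The summand for arm $t$ in $\mufid$ is $\hmu_t+w_t(y-\hmu_t)(1/q_t+\widehat h_t)$. Subtracting $\mu_t^*+w_t(y-\mu_t^*)/q_t$ from it gives
\begin{equation}\label{eq:remainder}
\begin{gathered}
\mufid-\mu-\EE_n[\phi]=\EE_n[U_1-U_0],\\
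U_t=\Big(1-\frac{w_t}{q_t}\Big)d_t+w_t(y-\mu_t^*)\widehat h_t-w_td_t\widehat h_t .
\end{gathered}
\end{equation}
With probability tending to one, the averages of the three terms of $U_t$ obey the following bounds in absolute value.
\begin{itemize}
\item The first is at most $\widehat D_t$, by Proposition~\ref{prop:offset} with $j=t$ and $F(v)=(1-w_t/q_t)(v-\mu_t^*)$.
\item The second is at most $\widehat D_2\log n$, by Proposition~\ref{prop:offset} with $j=2$ and $F(v)=w_t(y-\mu_t^*)h_t(v)/\log n$. This $F$ is centered because $h_t(v)$ is a function of $\bz$, and \eqref{eq:h} gives the rest of \eqref{eq:F}.
\item The third is at most $\alpha_*^{-1}\|d_t\|_n\|m_{\hth_2}-\pi^*\|_n\log n\le\alpha_*^{-2}(\widehat D_t+\widehat D_2)\log n$, by \eqref{eq:h} and the Cauchy--Schwarz inequality.
\end{itemize}
In view of \eqref{eq:rate}, this proves \eqref{eq:linear}.

Finally, $\gamma^*>1/2$, condition \eqref{eq:p} and the hypothesis on $\dopt$ give $\rho_n\log n=o(n^{-1/2})$. The variable $\phi$ has mean zero, variance $\sigma^2$ and a third absolute moment bounded in $n$. The Lindeberg central limit theorem gives $\sqrt n\,\EE_n[\phi]\xrightarrow{d}\mathcal N(0,\sigma^2)$, and the theorem follows. \qed

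\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

The targets are $\mu_0^*=\mu_1^*=0$ and $\pi^*=1/2$. Put $a=\dopt/5$ and $b(x)=\max\{0,\,1-(1-x)/a\}$, a ramp rising from $0$ to $1$ on $[1-a,1]$. For large $n$ we have $1/a\le B$, so there are nonrandom parameters with $\|\bTheta\|_0\le1$ such that
\[
m_{\hth_0}=0,\qquad m_{\hth_1}=b,\qquad m_{\hth_2}=\tfrac12-b .
\]
Since $\EE[b^2]=a/6$ and $na\to\infty$, Chebyshev's inequality gives $\|b\|_n^2\le a$ with probability tending to one. Also $\delta_n=o(a)$ and $n/n_j\le2+o_\PP(1)$. The two sides of \eqref{eq:sandwich} now give
\[
\widehat R_j(\hth_j)-\inf_\theta\widehat R_j(\theta)=\frac n{n_j}\Big(Q_j(\hth_j)-\inf_\theta Q_j(\theta)\Big)\le(4+o_\PP(1))\,a .
\]
So \eqref{eq:opt} holds with probability tending to one. On the exceptional event, substitute any fits satisfying \eqref{eq:opt}; this does not affect the limit law.

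For the nonrandom fits, the remainder in \eqref{eq:remainder} is an average of independent copies of $U_1-U_0$. This variable vanishes unless $x>1-a$, so its second moment is $O(a\log^2n)=o(1)$. The remainder thus equals its mean up to $o_\PP(n^{-1/2})$. Only the third term of $U_1$ has nonzero mean, and by dominated convergence
\[
\EE[U_1-U_0]=-\frac a4\int_0^1v\Big(\frac1{\max\{1/2-v,\,1/\log n\}}-2\Big)dv\sim-\frac{a\log n}4\int_{1/2}^1v\,dv=-\frac{3\kappa}{160\sqrt n}.
\]
Combining this with $\sqrt n\,\EE_n[\phi]\xrightarrow{d}\mathcal N(0,4)$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Barron(1991)]{barron}
Barron, A.~R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, pages 561--576. Kluwer.

\bibitem[Bartlett et~al.(1998)]{bmm}
Bartlett, P.~L., Maiorov, V., and Meir, R. (1998). Almost linear VC dimension bounds for piecewise polynomial networks. In \emph{Advances in Neural Information Processing Systems 11}, pages 190--196.

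\bibitem[Baum and Haussler(1989)]{bh}
Baum, E.~B. and Haussler, D. (1989). What size net gives valid generalization? \emph{Neural Computation}, 1:151--160.

\bibitem[Chen and Chiang(2026)]{cc}
Chen, K. and Chiang, H.~D. (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

\bibitem[Chen et~al.(2022)]{csa}
Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. In \emph{Advances in Neural Information Processing Systems 35}.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68.

\bibitem[Chernozhukov et~al.(2020)]{cnss}
Chernozhukov, V., Newey, W., Singh, R., and Syrgkanis, V. (2020). Adversarial estimation of Riesz representers. arXiv:2101.00009.

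\bibitem[Fan and Gu(2024)]{fg}
Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{Journal of the American Statistical Association}, 119:2680--2694.

\bibitem[Fan et~al.(2025)]{fjky}
Fan, J., Jana, S., Kulkarni, S., and Yin, Q. (2025). Factor informed double deep learning for average treatment effect estimation. arXiv:2508.17136.

\bibitem[Fan and Liao(2022)]{fl}
Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association}, 117:909--924.

\bibitem[Farrell(2015)]{farrell}
Farrell, M.~H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. \emph{Journal of Econometrics}, 189:1--23.

\bibitem[Farrell et~al.(2021)]{flm}
Farrell, M.~H., Liang, T., and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica}, 89:181--213.

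\bibitem[Hahn(1998)]{hahn}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331.

\bibitem[Kohler and Langer(2021)]{kl}
Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{The Annals of Statistics}, 49:2231--2249.

\bibitem[Liang et~al.(2015)]{lrs}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Proceedings of the 28th Conference on Learning Theory}. arXiv:1502.06134.

\bibitem[Robins et~al.(1994)]{rrz}
Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

\end{thebibliography}

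\end{document}
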